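# Faithful Epistemic Uncertainty through Unfinished Loss Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order learners express epistemic uncertainty by predicting a distribution over probability distributions. The minimisers of their usual training losses are known to be unfaithful: without regularisation, the minimiser is a Dirac measure at every sample size. A Dirichlet model never reaches this minimiser, however, and we ask what it reports on the way. In the coin tossing scenario, one pass of AdaGrad with learning rate $c$ makes the learner's accumulated excess loss asymptotically equal to $c^2/2$ times its accumulated epistemic uncertainty. This holds for both the cross-entropy and the Brier score, any number of classes, and all positive class probabilities. Thus, $c=\sqrt2$ yields faithful uncertainty without a prior or regulariser, and for two classes the credible intervals have asymptotically exact coverage. No choice of $c$ achieves this for plain stochastic gradient descent with step sizes $c/\sqrt N$. For linear models, we compute the exact overconfidence factor and show that the reported uncertainty is governed by a one-class support vector machine.

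## 1 Introduction

A learner can be uncertain about an outcome because the outcome is random, or because it has seen too little data. These two kinds of uncertainty are called *aleatoric* and *epistemic* (Hüllermeier and Waegeman, 2021). Evidential methods seek to represent both by predicting a Dirichlet distribution over class probabilities (Sensoy et al., 2018; Malinin and Gales, 2018; Charpentier et al., 2020). They are commonly trained by averaging a conventional loss over the predicted distribution and adding a regulariser.

Bengs et al. (2022) observed that the averaged loss is minimised by a Dirac measure, however small the sample. A regulariser prevents this collapse, but then its weight dictates the uncertainty. Later work has reinforced the criticism. Bengs et al. (2023) give impossibility results for second-order scoring rules, and Jürgens et al. (2024) show that risk minimisers fail to reproduce the sampling distribution of a first-order learner. Shen et al. (2024) compute the regularised minimisers, whose uncertainty persists with unlimited data. Carlotti et al. (2026) and Meneghini et al. (2026) reach similar conclusions.

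These theorems concern minimisers. Yet, as Bengs et al. (2022) remark, the unregularised loss has no minimiser among the Dirichlet distributions. An optimiser only moves towards the Dirac measure, and the uncertainty it reports depends on how far it has come. The work closest to ours is that of Meinert et al. (2023). They found experimentally that evidential regression uses convergence speed as a proxy for uncertainty, and suggested that this might circumvent the negative results. They also concluded that the resulting values have only a relative meaning.

In this paper, we ask whether the collapse can proceed at *exactly the right speed*, so that the reported uncertainty equals the learner's actual error. After explaining why this might happen (Section 3), we determine the asymptotics of both quantities, including the constants (Section 4). In the scenario of Bengs et al., they agree for AdaGrad with learning rate $\sqrt2$. The same formulas show when the agreement survives the introduction of features and how it fails (Section 5). To our knowledge, these are the first calibration guarantees for uncertainty that arises solely from running a general-purpose optimiser on the averaged loss.

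## 2 Setting and Notation

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\Delta_K$ be the probability simplex. The observations $(x^{(n)},y^{(n)})$ are independent copies of $(X,Y)\sim P$. We assume that the support of $P$ is $\mathcal X_0\times\mathcal Y$ for a finite subset $\mathcal X_0$ of the instance space $\mathcal X$. In particular, the ground truth $\theta^*(x)=P(\cdot\mid x)$ has positive entries.

### 2.1 Losses and Uncertainty

We call a level-1 loss $L_1(\theta,y)$ *regular* if the following conditions hold on the interior of $\Delta_K$:

- It is proper and twice continuously differentiable in $\theta$.
- Its absolute value is at most a constant times $1-\sum_k\log\theta_k$.
- The form $I_p=\sum_y p_y\nabla^2L_1(p,y)$ is positive definite on vectors with sum zero.

All level-1 losses below are regular. Examples are the cross-entropy $-\log\theta_y$ and the Brier score $\|\theta-e_y\|^2$, where $e_y$ is a unit vector. A level-2 prediction $Q$, that is, a distribution on $\Delta_K$, incurs the unregularised loss

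$$L_2(Q,y)=\mathbb E_{\theta\sim Q}L_1(\theta,y).\tag{1}$$

The excess loss of predicting $p$ when the truth is $\theta$, and the epistemic uncertainty of a prediction $Q$ with mean $\bar\theta$, are

$$D(\theta,p)=\sum_y\theta_y\big(L_1(p,y)-L_1(\theta,y)\big),\qquad U(Q)=\mathbb E_{\theta\sim Q}D(\theta,\bar\theta).$$

Thus, $U(Q)$ is the excess loss that the learner expects of itself (see, e.g., Hofman et al., 2024). It is the mutual information for the cross-entropy, and the total variance of $Q$ for the Brier score.

### 2.2 Level-2 Predictors

Let $f:\mathcal X\to\mathbb R^d$ be a feature map. We assume that the vectors $f(x)$, $x\in\mathcal X_0$, span $\mathbb R^d$, and that some vector has positive inner product with all of them. The latter holds if there is an intercept, or if the feature vectors are nonnegative and nonzero. For $W\in\mathbb R^{K\times d}$, put

$$\alpha=\exp(Wf(x)),\qquad H_W(x)=\operatorname{Dir}(\alpha),\qquad S_W(x)=\sum_k\alpha_k,\qquad h_W(x)=\frac{\alpha}{S_W(x)},$$

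with the exponential taken entrywise. We call $S_W(x)$ the *evidence*.

Let $\Pi$ be the orthogonal projection onto the space $\mathcal E$ of matrices with zero column sums. The level-1 risk $R(W)=\mathbb E L_1(h_W(X),Y)$ depends only on $\Pi W$. The model is *well specified* if $\theta^*=h_{W^*}$ on $\mathcal X_0$ for some $W^*\in\mathcal E$.

We assume that the model is well specified or that $L_1$ is the cross-entropy. In the second case, $R$ is strictly convex and coercive on $\mathcal E$, and $W^*$ denotes its minimiser there.

### 2.3 Special Scenarios

- *Coin tossing:* There is a single instance, with $d=1$ and $f=1$. This is the scenario of Bengs et al. (2022), except that our coin may have $K$ sides. The model is always well specified.
- *Interpolation:* On $\mathcal X_0$, the features are nonnegative and sum to one, and every unit vector occurs as some $f(x)$. This includes coin tossing, one-hot features, and piecewise linear interpolation between knots in $\mathcal X_0$.

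## 3 Learning without Regularisation

### 3.1 The Learner

The learner takes one gradient step per observation. Fix $c>0$, $\beta\ge0$, a starting point $W_0\in\mathcal W$, and a matrix $G_0$ with positive entries. Let $g_N$ be the gradient of $W\mapsto L_2(H_W(x^{(N)}),y^{(N)})$ at $W_{N-1}$. With entrywise operations, set

$$G_N=G_{N-1}+g_N^2,\qquad A_N=(G_N/N)^\beta,\qquad W_N=\operatorname{Proj}_N\Big(W_{N-1}-\frac{c}{\sqrt N}\,\frac{g_N}{A_N}\Big).\tag{2}$$

For $\beta=0$, this is stochastic gradient descent (SGD). For $\beta=1/2$, the step is $c\,g_N/\sqrt{G_N}$, which is AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010).

As usual for AdaGrad, $\operatorname{Proj}_N$ projects onto a closed convex set $\mathcal W$ in the norm $\|V\|_{A_N}^2=\sum_{k,j}A_{N,kj}V_{kj}^2$. We allow three choices:

- $\mathcal W=\mathbb R^{K\times d}$, which means no projection.
- $\mathcal W_+=\{W:Wf(x)\ge0\text{ for all }x\in\mathcal X_0\}$, which is the customary restriction $\alpha_k\ge1$.
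- For coin tossing, $\mathcal W_\circ=\{W\in\mathcal W_+:\max_kW_k-\min_kW_k\le w_\circ\}$, with any bound $w_\circ>\max_{k,l}\log(\theta^*_k/\theta^*_l)$.

### 3.2 Two Speeds

The following calculation is heuristic and serves only as motivation. Consider AdaGrad with the cross-entropy for a two-sided coin, and let $v=\theta_1^*\theta_2^*$. The squared gradient entries have mean close to $v$, so the effective step size is $\eta_N\approx c/\sqrt{Nv}$. The predicted log-odds fluctuate around the truth with variance about $\eta_N$.

Meanwhile, the level-2 risk exceeds the level-1 risk by about $1/(2S)$. Descending this term increases $\log S$ by $\eta_n/(4S)$ in step $n$, so that $S\approx\frac14\sum_{n\le N}\eta_n\approx\frac c2\sqrt{N/v}$. The Dirichlet distribution assigns the log-odds a variance of about $1/(Sv)$. Hence

$$\text{actual variance}\approx\frac{c}{\sqrt{Nv}},\qquad \text{reported variance}\approx\frac{2}{c\sqrt{Nv}}.$$

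Both the sample size and the ground truth cancel from the ratio.

### 3.3 Discussion

Each half of this calculation has predecessors. The fluctuations of stochastic approximation around a finite minimiser are classical (Fabian, 1968), and Mandt et al. (2017) tune them to imitate a posterior. Divergence along a maximum-margin direction is known for separable classification (Soudry et al., 2018; Ji and Telgarsky, 2021), also for AdaGrad (Qian and Qian, 2019). In our problem, the labels are noisy and the gradient noise persists. The parameters fluctuate in some directions and diverge in others, and our results concern the relation between the two motions.

It is also known that natural-gradient steps on a variational objective reproduce conjugate Bayesian updating (Khan and Rue, 2023). That construction uses the likelihood and the geometry of the Dirichlet family. The update (2) is generic, and its loss need not be a log-likelihood.

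## 4 Formal Results

Write $Q_N(x)=H_{W_N}(x)$ and $S_N(x)=S_{W_N}(x)$. The reported uncertainty and the actual excess loss are

$$U_N(x)=U(Q_N(x)),\qquad D_N(x)=D\big(\theta^*(x),h_{W_N}(x)\big).$$

Their averages over $x\sim P$ are denoted by $U_N$ and $D_N$.

**Definition 1.** A run of (2) is *consistent* if $h_{W_N}(x)\to h_{W^*}(x)$ and $S_N(x)\to\infty$ for all $x\in\mathcal X_0$. In a well-specified model, a consistent run is *faithful* if

$$\frac{\sum_{n\le N}D_n}{\sum_{n\le N}U_n}\longrightarrow1.$$

Consistency says that $Q_N(x)$ tends to the Dirac measure at the best level-1 prediction, and corresponds to condition (A2) of Bengs et al. (2022). Faithfulness fixes the amount of uncertainty. It is modelled on a Bayesian learner, for whom $\mathbb ED_n=\mathbb EU_n$ when the truth is drawn from the prior (cf. Xu and Raginsky, 2022). Here the truth is fixed, and agreement is required along the individual run.

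**Consistency.** We first show that the learner converges for the two losses commonly used in (1). The proof is in Appendix C.

**Theorem 1.** *For all $c$, $\beta$, $W_0$ and $G_0$, almost every run is consistent in each of the following cases:*

*(a) the cross-entropy with $\mathcal W=\mathcal W_+$, for any feature map as in Section 2.2;*

*(b) the Brier score with $\mathcal W=\mathcal W_\circ$, for coin tossing.*

The next two theorems apply to consistent runs for any regular loss and any of the three sets $\mathcal W$. They are therefore unconditional in the cases of Theorem 1.

**Reported Uncertainty.** Let $\sigma_{kj}$ be the standard deviation of $\partial L_1(h_W(X),Y)/\partial W_{kj}$ at $W^*$. These numbers are positive (Appendix A). Define

$$\tau=\sum_{k,j}\sigma_{kj}^{2-2\beta},\qquad \Lambda=\operatorname{diag}\Big(\sum_k\sigma_{kj}^{2\beta}\Big)_{j=1}^d,\qquad \langle s,s'\rangle_\Lambda=s^\top\Lambda s'.$$

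The hard-margin one-class support vector machine (Schölkopf et al., 2001) for this inner product is

$$\hat s=\operatorname*{argmin}\big\{\|s\|_\Lambda^2:\ s^\top f(x)\ge1\text{ for all }x\in\mathcal X_0\big\}.\tag{3}$$

Denote its value by $\omega=\|\hat s\|_\Lambda^2$ and the margin of $x$ by $m(x)=\hat s^\top f(x)$. Its dual solutions form the set

$$\mathcal N=\Big\{\nu\in[0,\infty)^{\mathcal X_0}:\ \sum_x\nu(x)f(x)=\Lambda\hat s,\ \ \nu(x)=0\text{ if }m(x)>1\Big\}.$$

This set is nonempty by the Karush–Kuhn–Tucker conditions. Multiplying by $\hat s^\top$ shows that each element has total mass $\omega$. The following theorem is proved in Appendix D.

**Theorem 2.** *For almost every consistent run, the following hold.*

*(a) $W_N/\log\sqrt N\to\mathbf 1\hat s^\top$, and $S_N(x)=N^{m(x)/2+o(1)}$ for every $x\in\mathcal X$.*

*(b) If the model is well specified, then, for a deterministic $\nu^*\in\mathcal N$,*

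$$\sqrt N\,U_N(x)\to\frac{\nu^*(x)}{2c\,P(x)}\quad(x\in\mathcal X_0),\qquad\qquad \sqrt N\,U_N\to\frac{\omega}{2c}.$$

Part (a) includes instances that never occur in training. Their evidence tends to infinity if $m(x)>0$ and to zero if $m(x)<0$. Shen et al. (2024) argue that evidential methods are best understood as out-of-distribution detectors. For linear models trained by (2), the theorem identifies the detector.

**Actual Error.** We now compare this with the excess loss (see Appendix E for the proofs).

**Theorem 3.** *Let the model be well specified. For almost every consistent run, $N^{-1/2}\sum_{n\le N}D_n(x)$ converges to a positive constant for each $x\in\mathcal X_0$, and $N^{-1/2}\sum_{n\le N}D_n\to c\tau/2$. Consequently,*

$$\frac{\sum_{n\le N}D_n}{\sum_{n\le N}U_n}\longrightarrow\rho:=\frac{c^2}{2}\cdot\frac{\tau}{\omega}.\tag{4}$$

We call $\rho$ the *overconfidence factor*.

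**Corollary 1.** *(a) In the well-specified interpolation scenario, and in particular for coin tossing, AdaGrad has $\rho=c^2/2$ for every regular loss, every $K$ and every ground truth. For one-hot features, the same limit holds at each instance separately.*

*(b) Consider coin tossing with the cross-entropy and $\mathcal W=\mathcal W_+$. The learner is almost surely faithful for every ground truth if and only if $\beta=1/2$ and $c=\sqrt2$.*

**Credible Intervals.** For two classes, the agreement extends to the entire predicted distribution (see Appendix F). Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Consider coin tossing with $K=2$, and suppose that almost every run is consistent. Then $Q_N(\{\theta:\theta_1\le\theta_1^*\})$ converges in distribution to $\Phi(\sqrt\rho\,Z)$, where $Z$ is standard normal.*

*For AdaGrad with $c=\sqrt2$, the central credible intervals of $Q_N$ therefore have asymptotically exact coverage at every level. Moreover, whichever regular loss is used,*

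$$S_N\sim\sqrt{\frac{N}{2\theta_1^*\theta_2^*}}\qquad\text{almost surely}.$$

**Discussion.** Bengs et al. (2022) object that the concentration of the regularised minimiser depends in an arbitrary way on the loss, the ground truth and the regularisation weight. The learning rate controls the concentration as well, but Corollary 1 gives it a correct value that can be fixed in advance. There is no conflict with their results, since $Q_N$ is not an empirical loss minimiser.

Faithfulness comes at a price here. The excess loss is of order $N^{-1/2}$, whereas efficient estimation achieves $N^{-1}$. Moreover, each step needs a fresh observation. If the tosses are resampled from a fixed data set containing every class, our theorems apply with the relative frequencies as the ground truth, and the uncertainty measures only the optimisation error. Finally, the statements are asymptotic and refer to the exponential parametrisation of Section 2.2. We do not claim that the expected uncertainty decreases at every finite $N$.

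## 5 Examples

The following table evaluates (4) exactly for some well-specified models, with $v=\theta_1^*\theta_2^*$.

| Model | Loss | Optimiser | $\rho$ |
|---|---|---|---|
| Two-sided coin | cross-entropy | SGD | $c^2v/2$ |
| Two-sided coin | Brier | SGD | $8c^2v^3$ |
| Any coin, or interpolation | any regular | AdaGrad | $c^2/2$ |
| $f(\mathcal X_0)=\{1\}\times\{-1,1\}^{d-1}$ | any regular | AdaGrad | $c^2d/2$ |

In the first two rows, $\omega=2$, while $\sigma_{k1}^2=v$ and $\sigma_{k1}^2=16v^3$, respectively. In the last row, $f_j^2=1$ gives $\Lambda=(\tau/d)\,\mathrm{Id}$, and $\hat s=(1,0,\dots,0)$. All $d$ columns of $W$ contribute to the error, but the growth of the evidence comes from the intercept.

Faithfulness on average does not imply faithfulness everywhere. Suppose the feature vectors are $(1,0)$, $(0,1)$ and $(1,1)$. Then $\hat s=(1,1)$, so AdaGrad again has $\rho=c^2/2$. At the third instance, however, the margin is $2$, and the reported uncertainty is $N^{-1+o(1)}$. Its accumulated value is $N^{o(1)}$, while the accumulated excess loss there is of order $\sqrt N$. A polynomial discrepancy of this kind occurs at every $x\in\mathcal X_0$ with $m(x)>1$, for all $c$ and $\beta$.

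## 6 Conclusion

The averaged level-1 loss rewards complete certainty, but a stochastic optimiser approaches that certainty at a definite speed. For coin tossing and interpolation, AdaGrad with learning rate $\sqrt2$ approaches it at the speed at which the learner's error disappears. For general linear models, the uncertainty is determined by a one-class support vector machine, and the learner is eventually overconfident at all training instances with margin above one. Thus, whether a second-order method is faithful depends on its optimiser as well as its loss. Extensions to continuous instance distributions and learned features remain open.

## A The Dirichlet Distribution and Regular Losses

For $z\in\mathbb R^K$, write $\alpha=e^z$, $S=\sum_k\alpha_k$ and $p=p(z)=\alpha/S$. The Jacobian of $p(z)$ is $\Sigma_p=\operatorname{diag}(p)-pp^\top$. Put

$$\ell(z,y)=L_2(\operatorname{Dir}(\alpha),y),\qquad b(p,y)=\tfrac12\operatorname{tr}\big(\nabla^2L_1(p,y)\Sigma_p\big).$$

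Properness gives $\sum_yp_y\nabla L_1(p,y)[\delta]=0$ for all interior $p$ and all $\delta$ with sum zero. Differentiating this identity in the direction $e_y-p$ yields

$$\nabla L_1(p,y)[\delta]=-I_p[e_y-p,\delta].\tag{5}$$

If $\theta$ and $p$ tend to the same interior point $p^\circ$, Taylor expansion in $p$ about $\theta$ gives

$$D(\theta,p)=\tfrac12I_{p^\circ}[\theta-p,\theta-p]+o(\|\theta-p\|^2).\tag{6}$$

**Lemma 1.** *If $S\to\infty$ and $p$ tends to an interior point $p^\circ$, then*

*(i) $\nabla_z\ell(z,y)=\nabla_zL_1(p(z),y)+o(S^{-1/2})$;*

*(ii) $S\,\mathbf 1^\top\nabla_z\ell(z,y)\to-b(p^\circ,y)$;*

*(iii) $S\,U(\operatorname{Dir}(\alpha))\to\frac12\operatorname{tr}(I_{p^\circ}\Sigma_{p^\circ})=\sum_yp^\circ_y\,b(p^\circ,y)>0$.*

*Proof.* Represent $\theta\sim\operatorname{Dir}(\alpha)$ as a normalised vector of independent gamma variables. This shows that $\sqrt S(\theta-p)$ converges in distribution to $Z\sim N(0,\Sigma_{p^\circ})$, with bounded moments of all orders. It also shows that $\theta$ leaves a fixed neighbourhood of $p^\circ$ with probability exponentially small in $S$, and that each $\log\theta_k$ has bounded moments of all orders.

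Let $r(\theta)=L_1(\theta,y)-L_1(p,y)-\nabla L_1(p,y)[\theta-p]$ and $q(Z)=\frac12\nabla^2L_1(p^\circ,y)[Z,Z]$. By Taylor expansion, jointly in distribution,

$$Sr(\theta)\to q(Z),\qquad \sqrt S\log\frac{\theta_k}{p_k}\to\frac{Z_k}{p_k^\circ},\qquad S\sum_kp_k\log\frac{\theta_k}{p_k}\to-\frac12\sum_k\frac{Z_k^2}{p^\circ_k}.$$

These variables have bounded moments of all orders. Near $p^\circ$ this follows from Taylor's bound, and elsewhere from the growth condition and the Cauchy–Schwarz inequality. Hence their covariances converge.

The derivative of the Dirichlet log-density with respect to $z_k$ is $\alpha_k(\log\theta_k-\mathbb E\log\theta_k)$. The affine part of $L_1(\cdot,y)$ contributes exactly $\partial_{z_k}L_1(p(z),y)$ to $\partial_{z_k}\ell$, so

$$\partial_{z_k}\ell(z,y)-\partial_{z_k}L_1(p(z),y)=Sp_k\operatorname{Cov}\big(r(\theta),\log\theta_k\big).$$

Multiplied by $\sqrt S$, this tends to $\operatorname{Cov}(q(Z),Z_k)=0$, which proves (i). Summed over $k$ and multiplied by $S$, it tends to

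$$-\tfrac12\operatorname{Cov}\Big(q(Z),\sum_kZ_k^2/p_k^\circ\Big)=-b(p^\circ,y).$$

Here we used the covariance formula for Gaussian quadratic forms and $\Sigma_p\operatorname{diag}(p)^{-1}\Sigma_p=\Sigma_p$. Since $\mathbf 1^\top\nabla_zL_1(p(z),y)=0$, this proves (ii). Statement (iii) follows from (6) and the same moment bounds. ∎

We also need two nondegeneracy properties. The level-1 gradient at $W^*$ lies in $\mathcal E$ and has mean zero. Let $C$ be its covariance operator on $\mathcal E$. For $V\in\mathcal E$ and $x\in\mathcal X_0$, put $p=h_{W^*}(x)$ and $\delta_x=\Sigma_pVf(x)$.

If $V\ne0$, then some $\delta_x\neq0$, because the features span $\mathbb R^d$ and $\Sigma_p$ is injective on vectors with sum zero. By (5), the derivative of $L_1(h_W(x),y)$ in the direction $V$ is $-I_p[e_y-p,\delta_x]$, which is nonzero for some $y$. Thus $C$ is positive definite. Applying this to the projections of the matrix units gives $\sigma_{kj}>0$.

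In the well-specified case, define the symmetric operator $T_x$ by $\langle V,T_xV\rangle=I_p[\delta_x,\delta_x]$. By (6),

$$D\big(\theta^*(x),h_{W^*+V}(x)\big)=\tfrac12\langle V,T_xV\rangle+o(\|V\|^2).\tag{7}$$

Each $T_x$ is positive semidefinite, and nonzero because $f(x)\ne0$. The Hessian $T=\sum_xP(x)T_x$ of $R$ at $W^*$ is positive definite on $\mathcal E$.

## B Martingale Estimates

From now on, $O$ and $o$ are understood pathwise. We call martingale differences $\xi_n$ *noise* on an event if $\|\xi_n\|\le\bar\xi_{n-1}$, where $\bar\xi_{n-1}$ is determined by the first $n-1$ observations and $\sup_n\bar\xi_n<\infty$ on that event. To prove almost sure statements on the event, we may assume that $\|\xi_n\|\le L$ for a constant $L$. Indeed, it suffices to consider $\xi_n\mathbb 1\{\bar\xi_{n-1}\le L\}$ for $L=1,2,\dots$.

For noise $\xi_n$ and an adapted real sequence $a_n$, the strong law for martingales (Williams, 1991, Sections 12.13–12.14) gives

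$$\sum_{n\le N}a_{n-1}\xi_n=o\Big(\sum_{n\le N}a_{n-1}^2\Big)+O(1)\qquad\text{almost surely}.\tag{8}$$

**Lemma 2.** *Let $\gamma_n=n^{-1/2}$ or $\gamma_n=n^{-1}$. Suppose that, on some event and for all large $n$,*

$$0\le V_n\le V_{n-1}+\gamma_n(a_n+\xi_n),$$

*where $\xi_n$ is noise, $\limsup a_n<\infty$, and $a_n\le-\kappa$ whenever $V_{n-1}>\bar v$. The constant $\kappa>0$ may depend on the run. Then $\limsup V_n\le\bar v$ almost surely on the event.*

*Proof.* Assume $|\xi_n|\le L$. Fix $\varepsilon>0$ and an index $m$, and let $t=2\varepsilon/(L^2\gamma_m)$. By Hoeffding's lemma, $\exp\big(t\sum_{m<i\le n}\gamma_i(\xi_i-\varepsilon)\big)$ is a supermartingale in $n$. Its maximal inequality gives

$$\Pr\Big(\sup_{n>m}\sum_{m<i\le n}\gamma_i(\xi_i-\varepsilon)>\varepsilon\Big)\le\exp\Big(-\frac{2\varepsilon^2}{L^2\gamma_m}\Big).$$

This is summable in $m$. Almost surely, for every rational $\varepsilon>0$, the supremum is therefore at most $\varepsilon$ for all large $m$.

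Take $\varepsilon<\kappa$. Since $\sum\gamma_n=\infty$ and $V_n\ge0$, we have $V_n\le\bar v$ infinitely often. If $m$ is large, $V_{m-1}\le\bar v$, and $V_m,\dots,V_n$ all exceed $\bar v$, then $V_n\le V_m+\varepsilon\le\bar v+O(\gamma_m)+\varepsilon$. Let $\varepsilon\to0$. ∎

## C Proof of Theorem 1

Write

$$F(W)=\mathbb EL_2(H_W(X),Y)-R(W^*)=R(W)-R(W^*)+J(W).$$

Both losses are convex, so $J\ge0$ by Jensen's inequality. We verify three properties.

- **(P1)** The sample gradients are bounded and Lipschitz on $\mathcal W$. The second moments of their entries are bounded away from zero on $\mathcal W$.
- **(P2)** Each $W\in\mathcal W$ is the starting point of a curve $W(t)\in\mathcal W$, $0\le t\le1/2$, with first and second derivatives bounded uniformly in $W$. For each $\varepsilon>0$, the derivative $\frac{d}{dt}F(W(t))|_{t=0}$ is negative and bounded away from zero on $\{F\ge\varepsilon\}$.
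- **(P3)** $F(W_n)\to0$ implies consistency.

*Cross-entropy.* Here $\ell(z,y)=\psi(S)-\psi(\alpha_y)$, where $\psi$ is the digamma function. The integral formula for $\psi'$ gives

$$\chi(a):=a\psi'(a)=\int_0^\infty\varphi(t/a)e^{-t}\,dt,\qquad \varphi(t)=\frac{t}{1-e^{-t}}.$$

Since $\varphi(0)=1$ and $1/2\le\varphi'\le1$, we have

$$\chi(\infty)=1,\qquad \frac1{2a^2}\le-\chi'(a)\le\frac1{a^2}.\tag{9}$$

Now $\partial_{z_k}\ell=p_k\chi(S)-\mathbb 1\{y=k\}\chi(\alpha_k)$. By (9), this is bounded and Lipschitz on $\{z\ge0\}$. Its values for $y=k$ and $y\ne k$ differ by at least one. Each feature is nonzero somewhere on $\mathcal X_0$, and every label has positive probability there. This proves (P1).

Next, $J(W)=\mathbb E\int_{\alpha_Y}^{S}(\chi(a)-1)\,da/a$. Let $\iota=\max_{x\in\mathcal X_0,\,k}1/\alpha_k(x)$. At a maximising pair we have $S\ge2\alpha_k$, so $\mathbb E(1/\alpha_Y-1/S)\asymp\iota$. With constants uniform on $\mathcal W_+$, (9) therefore gives

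$$J\asymp\iota,\qquad\|\nabla J\|\lesssim\iota,\qquad-\langle\nabla J,\mathbf 1\hat s^\top\rangle=\mathbb E\big[m(X)\big(\chi(\alpha_Y)-\chi(S)\big)\big]\gtrsim\iota.$$

The first estimate and the strict convexity and coercivity of $R$ on $\mathcal E$ imply (P3).

Take $W(t)=W+t\big(a\mathbf 1\hat s^\top-\nabla R(W)\big)$. The gradient $\nabla R$ is bounded and orthogonal to $\mathbf 1\hat s^\top$. For a sufficiently large constant $a$, the curve therefore stays in $\mathcal W_+$, and

$$\tfrac{d}{dt}F(W(t))\big|_{t=0}\le-\|\nabla R(W)\|^2-J(W).$$

If $F\ge\varepsilon$, then $J\ge\varepsilon/2$ or $R-R(W^*)\ge\varepsilon/2$. In the latter case, convexity and coercivity bound $\|\nabla R\|$ away from zero. This proves (P2).

*Brier score.* Here $\ell(z,y)=\|p-e_y\|^2+J$ with $J=(1-\|p\|^2)/(S+1)$, and $F=\|p-\theta^*\|^2+J$. On $\mathcal W_\circ$, the mean $p$ stays in a compact subset of the interior of $\Delta_K$. The first and second derivatives of $\ell$ are bounded, and $\partial_{z_k}\ell$ differs by $2p_k(1-p_k+p_l)$ between the labels $k$ and $l\ne k$. This gives (P1) and (P3).

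For $a\ge2$, the curve $W(t)=\log\big(e^{at}((1-t)\alpha+tS\theta^*)\big)$, $0\le t\le1/2$, stays in $\mathcal W_\circ$ and has uniformly bounded first and second derivatives. Along it, $p(t)=(1-t)p+t\theta^*$ and $S(t)=e^{at}S$. Hence

$$\tfrac{d}{dt}F(W(t))\big|_{t=0}=-2\|p-\theta^*\|^2+J\Big(O(1)-\frac{aS}{S+1}\Big)\le-F(W)$$

for a sufficiently large constant $a$. This proves (P2).

*Convergence.* We use a Moreau envelope, following Davis and Drusvyatskiy (2019). By (P1) and (8), almost surely the entries of $A_n$ eventually lie in a deterministic interval $[a_-,a_+]\subset(0,\infty)$, and $A_n-A_{n-1}=O(1/n)$. Let $L$ be a Lipschitz constant for both $F$ and $\nabla F$ on $\mathcal W$, and put $\lambda=L/a_-$. Define

$$V_n=\min_{W\in\mathcal W}\big\{F(W)+\lambda\|W-W_n\|_{A_n}^2\big\},$$

and let $\bar W_n$ be a minimiser. Then $V_n\le F(W_n)$, which implies $\|\bar W_n-W_n\|\le1$ for large $n$.

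Use $\bar W_{n-1}$ as a candidate in the definition of $V_n$. Since the projection does not increase the distance to this point,

$$V_n\le V_{n-1}+\frac{2\lambda c}{\sqrt n}\langle g_n,\bar W_{n-1}-W_{n-1}\rangle+O(1/n).$$

The inner product is the sum of noise and its conditional mean. For large $n$, that mean is at most

$$F(\bar W_{n-1})-F(W_{n-1})+\tfrac L2\|\bar W_{n-1}-W_{n-1}\|^2\le V_{n-1}-F(W_{n-1}).$$

If $V_{n-1}>\varepsilon$, then $F(W_{n-1})>\varepsilon$. Taking as a candidate the point at a small fixed time on the curve in (P2) gives $V_{n-1}-F(W_{n-1})\le-\kappa(\varepsilon)<0$. Lemma 2, applied for every rational $\varepsilon>0$, yields $V_n\to0$. Finally, $F(W_n)\le V_n+\sqrt{LV_n}\to0$, and (P3) applies. ∎

## D Proof of Theorem 2

On a consistent run, $u_n:=\Pi W_n-W^*\to0$, because the features span $\mathbb R^d$. Eventually $W_n$ lies in the interior of $\mathcal W$, so the projection is inactive. By Lemma 1(i), $g_n$ differs by $o(1)$ from the level-1 gradient at $W^*$ for the $n$th observation. The strong law of large numbers gives

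$$A_{n,kj}\to\sigma_{kj}^{2\beta},\qquad A_n-A_{n-1}=O(1/n).\tag{10}$$

*Step 1: A recursion for the evidence.* We average each column with weights chosen to cancel the level-1 gradient exactly:

$$\pi_{n,kj}=\frac{A_{n,kj}}{\sum_lA_{n,lj}},\qquad s_{n,j}=\sum_k\pi_{n,kj}(W_n-W^*)_{kj}.$$

Since $u_n\to0$, we have, for every $x\in\mathcal X$,

$$W_n=W^*+\mathbf 1s_n^\top+o(1),\qquad S_n(x)=S_{W^*}(x)\,e^{s_n^\top f(x)+o(1)}.\tag{11}$$

The weights sum to one, so (2) gives

$$s_{n,j}-s_{n-1,j}=-\frac{c}{\sqrt n}\,\frac{\sum_kg_{n,kj}}{\sum_kA_{n,kj}}+\sum_k(\pi_{n,kj}-\pi_{n-1,kj})\,u_{n-1,kj}.\tag{12}$$

The last sum is $o(1/n)$ by (10).

For $x\in\mathcal X_0$, let $b_{x,y}=b(h_{W^*}(x),y)$ and $b_x=\sum_yP(y\mid x)b_{x,y}$. We have $b_x>0$. In the well-specified case this is Lemma 1(iii), and for the cross-entropy it follows from $b(p,y)=(1-p_y)/(2p_y)$. Define

$$w(x)=\frac{2cP(x)b_x}{S_{W^*}(x)},\qquad \mu_n(x)=\sqrt n\,w(x)\,e^{-s_n^\top f(x)},$$

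$$M_n=\sum_x\mu_n(x),\qquad v_n=\Lambda^{-1}\sum_x\mu_n(x)f(x).$$

By (11),

$$\mu_n(x)=(1+o(1))\,\frac{2cP(x)b_x\sqrt n}{S_n(x)},\tag{13}$$

so $M_n=o(\sqrt n)$. Inserting Lemma 1(ii) into (12) yields

$$s_n-s_{n-1}=\frac1{2n}\big(v_{n-1}+\xi_n+o(1+M_{n-1})\big).\tag{14}$$

Here, with $(x,y)$ denoting the $n$th observation,

$$\xi_n=\frac{\mu_{n-1}(x)\,b_{x,y}}{P(x)\,b_x}\,\Lambda^{-1}f(x)-v_{n-1}.$$

This is a martingale difference whose norm is at most a constant times $M_{n-1}$.

*Step 2: $M_n$ is bounded.* Abbreviate $M=M_{n-1}$ and $v=v_{n-1}$. The function $s\mapsto\log\sum_xw(x)e^{-s^\top f(x)}$ has bounded first and second derivatives, and its gradient at $s_{n-1}$ is $-\Lambda v/M$. Also, $\|s_n-s_{n-1}\|^2=o((1+M)/n)$. Hence

$$\log M_n-\log M=\frac1{2n}\Big(1-\frac{\|v\|_\Lambda^2+\langle v,\xi_n\rangle_\Lambda}{M}+o(1+M)\Big).\tag{15}$$

As $\langle\hat s,v\rangle_\Lambda=\sum_x\mu_{n-1}(x)m(x)\ge M$, the Cauchy–Schwarz inequality gives $\|v\|_\Lambda^2\ge M^2/\omega$.

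Now expand the logistic function at $\log M$. Its second derivative is bounded in absolute value by its first, and the increment (15) is $O((1+M)/n)=o(1)$. We obtain

$$\frac{M_n}{1+M_n}\le\frac{M}{1+M}+\frac1{2n}\Big(\frac{M(1-M/\omega)}{(1+M)^2}-\frac{\langle v,\xi_n\rangle_\Lambda}{(1+M)^2}+o(1)\Big).$$

The second term in the bracket is bounded noise. The first is negative and bounded away from zero for $M>2\omega$. Lemma 2 gives $\limsup M_n\le2\omega$. In particular, $\xi_n$ is noise.

*Step 3: $\mu_n$ converges.* We use a Pythagorean identity in the manner of Csiszár (1975). With $0\log0=0$, put

$$\operatorname{KL}(\nu\|\mu)=\sum_x\Big(\nu(x)\log\frac{\nu(x)}{\mu(x)}-\nu(x)+\mu(x)\Big),\qquad \operatorname{ent}(\nu)=\sum_x\nu(x)\Big(1-\log\frac{\nu(x)}{w(x)}\Big).$$

Let $\nu^*$ be the maximiser of the strictly concave function $\operatorname{ent}$ on the compact convex set $\mathcal N$. For every $\nu\in\mathcal N$,

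$$\operatorname{KL}(\nu\|\mu_n)+\operatorname{ent}(\nu)=M_n+\langle\hat s,s_n\rangle_\Lambda-\frac\omega2\log n.\tag{16}$$

The right-hand side does not depend on $\nu$. Therefore $V_n:=\operatorname{KL}(\nu^*\|\mu_n)$ satisfies $V_n\le\operatorname{KL}(\nu\|\mu_n)$ for all $\nu\in\mathcal N$. By (14)–(16) and Step 2,

$$\begin{aligned}V_n-V_{n-1}&=\frac1{2n}\big(M-\|v\|_\Lambda^2+\langle\hat s,v\rangle_\Lambda-\omega+\langle\hat s-v,\xi_n\rangle_\Lambda+o(1)\big)\\&=\frac1{2n}\big(-\Psi_{n-1}+\langle\hat s-v,\xi_n\rangle_\Lambda+o(1)\big),\end{aligned}$$

where

$$\Psi_n=\|v_n-\hat s\|_\Lambda^2+\sum_x\mu_n(x)\big(m(x)-1\big)\ge0.$$

Suppose that $\Psi_n\to0$ along a subsequence. By Step 2, $\mu_n$ converges along a further subsequence. Its limit $\nu$ lies in $\mathcal N$, so $V_n\le\operatorname{KL}(\nu\|\mu_n)\to0$ along that subsequence. Thus, for each $\varepsilon>0$, the values $\Psi_n$ are bounded away from zero at all large $n$ with $V_n>\varepsilon$. Lemma 2 yields $V_n\to0$, and hence

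$$\mu_n\to\nu^*,\qquad v_n\to\hat s.\tag{17}$$

Summing (14) and using (8) gives $s_N/\log\sqrt N\to\hat s$. Together with (11), this proves (a). In the well-specified case, $S_n(x)U_n(x)\to b_x$ by Lemma 1(iii). Part (b) now follows from (13), (17) and $\sum_x\nu^*(x)=\omega$. ∎

## E Proof of Theorem 3 and Corollary 1

By (13) and (17), $1/S_n(x)=O(n^{-1/2})$ on $\mathcal X_0$. Lemma 1(i) therefore gives

$$g_n=\nabla R(W_{n-1})+\xi'_n+o(n^{-1/4}),$$

where $\xi'_n\in\mathcal E$ is the level-1 sample gradient at $W_{n-1}$ minus its conditional mean. This is noise, and its conditional covariance tends to $C$.

Define $B_n$ on $\mathcal E$ by $B_nV=\Pi(V/A_n)$. By (10), $B_n-B_{n-1}=O(1/n)$, and $B_n$ tends to a symmetric positive definite operator $B$ with

$$\operatorname{tr}(BC)=\sum_{k,j}\sigma_{kj}^2/\sigma_{kj}^{2\beta}=\tau.$$

Put $\zeta_n=B_{n-1}\xi'_n$. Since $\nabla R(W_{n-1})=Tu_{n-1}+o(\|u_{n-1}\|)$, applying $\Pi$ to (2) gives

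$$u_n=u_{n-1}-\frac c{\sqrt n}\big(BTu_{n-1}+\zeta_n+r_n\big),\qquad r_n=o\big(\|u_{n-1}\|+n^{-1/4}\big).\tag{18}$$

The sequence $\zeta_n$ is noise with conditional covariance tending to $BCB$.

Identify the elements of $\mathcal E$ with column vectors through an orthonormal basis, and let $\mathcal L(V)=BTV+VTB$. Expanding (18),

$$\begin{aligned}\sqrt n\,(u_nu_n^\top-u_{n-1}u_{n-1}^\top)={}&-c\,\mathcal L(u_{n-1}u_{n-1}^\top)-c\,(\zeta_nu_{n-1}^\top+u_{n-1}\zeta_n^\top)\\&+\frac{c^2}{\sqrt n}\zeta_n\zeta_n^\top+o\big(\|u_{n-1}\|^2+n^{-1/2}\big).\end{aligned}$$

Sum over $n\le N$ and write $\Omega_N=\sum_{n\le N}u_{n-1}u_{n-1}^\top$. The left-hand side is $o(\sqrt N)$, by summation by parts and $u_n\to0$. By (8), the mixed terms sum to $o(\operatorname{tr}\Omega_N)+O(1)$. Applying (8) to $\zeta_n\zeta_n^\top$ minus its conditional mean gives $N^{-1/2}\sum_{n\le N}n^{-1/2}\zeta_n\zeta_n^\top\to2BCB$. Thus

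$$\mathcal L(\Omega_N)=2c\sqrt N\,BCB+o\big(\operatorname{tr}\Omega_N+\sqrt N\big).$$

The eigenvalues of $BT$ are positive, so $\mathcal L$ is invertible. It follows first that $\operatorname{tr}\Omega_N=O(\sqrt N)$, and then that $\Omega_N/\sqrt N\to2\Gamma$, where

$$BT\Gamma+\Gamma TB=c\,BCB.\tag{19}$$

The solution $\Gamma=c\int_0^\infty e^{-tBT}BCB\,e^{-tTB}\,dt$ is positive definite. By (7),

$$N^{-1/2}\sum_{n\le N}D_n(x)\to\operatorname{tr}(T_x\Gamma)>0.$$

Multiplying (19) by $B^{-1}$ and taking traces gives $\operatorname{tr}(T\Gamma)=c\tau/2$, which is the limit for the average over $x$. Finally, Theorem 2(b) gives $\sum_{n\le N}U_n\sim\omega\sqrt N/c$. This proves (4). ∎

*Proof of Corollary 1.* In the interpolation scenario, the constraints in (3) are equivalent to $s_j\ge1$ for all $j$. Thus $\hat s=\mathbf 1$ and $\omega=\sum_{k,j}\sigma_{kj}^{2\beta}$, which equals $\tau$ when $\beta=1/2$.

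For one-hot features, $B$, $C$ and $T$ are block diagonal with one block per column, and $\nu^*(x)=\Lambda_{jj}$ for the column $j$ belonging to $x$. The trace calculation then applies to each block separately. This proves (a).

For (b), sufficiency follows from (a) and Theorem 1. For necessity, note that $\sigma_{k1}^2=\theta_k^*(1-\theta_k^*)$. If $\theta^*=(1-(K-1)\varepsilon,\varepsilon,\dots,\varepsilon)$, then all $\sigma_{k1}^2$ are of order $\varepsilon$, so $\rho\asymp\varepsilon^{1-2\beta}$ as $\varepsilon\to0$. Hence $\rho=1$ for every ground truth forces $\beta=1/2$, and then $c=\sqrt2$. ∎

## F Proof of Theorem 4

Now $\mathcal E$ is one-dimensional, and $\Gamma=cBC/(2T)$. Put $a=cBT$. We use the following elementary fact. If $a'>0$ and

$$t_n=\big(1-(a'+o(1))n^{-1/2}\big)t_{n-1}+(b'+o(1))\,n^{-1/2-q},\quad\text{then}\quad n^qt_n\to b'/a'.\tag{20}$$

Indeed, in step $n$ the difference $n^qt_n-b'/a'$ contracts by a factor $1-(a'+o(1))n^{-1/2}$, up to an error $o(n^{-1/2})$.

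The maximum of $|\zeta_n|$ over the two possible labels is known at time $n-1$ and converges almost surely to a constant. Truncating as in Appendix B at a larger constant changes only finitely many terms, which we absorb into $r_n$. We may thus assume that $\zeta_n$ is uniformly bounded.

Let $\tilde u_n$ solve (18) with $r_n=0$, starting from zero at a fixed index $n_0>a^2$. It is a sum of the $\zeta_i$ with deterministic weights. By (20), the conditional variances of the summands of $n^{1/4}\tilde u_n$ have a sum tending almost surely to $c^2B^2C/(2a)=\Gamma$, and their fourth moments sum to $O(n^{-1/2})$. These are the variance and Lyapunov conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Hence $n^{1/4}\tilde u_n\to N(0,\Gamma)$ in distribution. Applying (20) to $\mathbb E\tilde u_n^2$ also gives $\mathbb E|\tilde u_n|=O(n^{-1/4})$.

To control the remainder, define $t_{n_0}=0$ and

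$$t_n=\Big(1-\frac{a}{2\sqrt n}\Big)t_{n-1}+\frac{|\tilde u_{n-1}|+n^{-1/4}}{\sqrt n}.$$

Then $\mathbb Et_n=O(n^{-1/4})$ by comparison with (20). For any $0<\varepsilon<a/2$, equation (18) shows that, almost surely for all large $n$,

$$|u_n-\tilde u_n|\le\Big(1-\frac a{2\sqrt n}\Big)|u_{n-1}-\tilde u_{n-1}|+\varepsilon\,\frac{|\tilde u_{n-1}|+n^{-1/4}}{\sqrt n}.$$

Therefore $|u_n-\tilde u_n|\le\varepsilon t_n+o(n^{-1/4})$ almost surely. By Markov's inequality and $\varepsilon\to0$, we obtain $n^{1/4}(u_n-\tilde u_n)\to0$ in probability. Thus $n^{1/4}u_n\to N(0,\Gamma)$ in distribution.

Let

$$Z_n=\frac{\theta_1^*-\mathbb E_{Q_n}\theta_1}{\sqrt{\operatorname{Var}_{Q_n}\theta_1}}.$$

By (6) and Lemma 1(iii), $Z_n^2=(1+o(1))D_n/U_n$. Orient $\mathcal E$ so that $Z_n$ and $u_n$ have the same sign. Then (7) and Theorem 2(b) give

$$Z_n=(1+o(1))\sqrt{cT/\omega}\;n^{1/4}u_n.$$

Its limit is centred normal with variance $cT\Gamma/\omega=\rho$. The distribution function of the standardised first coordinate under $Q_n$ converges uniformly to $\Phi$, by the normal limit in the proof of Lemma 1. Hence $Q_n(\{\theta_1\le\theta_1^*\})=\Phi(Z_n)+o(1)$, which proves the first claim. For AdaGrad with $c=\sqrt2$ we have $\rho=1$. The limit is then uniform on $[0,1]$, which gives the coverage statement.

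Finally, let $v=\theta_1^*\theta_2^*$ and $I=I_{\theta^*}[e_1-e_2,e_1-e_2]$. Then $b_x=Iv/2$, and (5) gives $\sigma_{11}=\sigma_{21}=Iv^{3/2}$. For AdaGrad, $\nu^*=\omega=2Iv^{3/2}$. By (13) and (17),

$$S_N\sim\frac{2c\,b_x\sqrt N}{\omega}=\frac c2\sqrt{\frac Nv},$$

and $c=\sqrt2$ gives the stated formula. ∎
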